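# A Sharp Growth Condition for the Abadie-Type Constraint Qualification in General Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a constraint $F(x)\in\Lambda$ in finite dimensions, Alavi Hejazi and Movahedian proved that a local error bound implies their Abadie-type constraint qualification, provided that $F$ is calm and the distance to $\Lambda$ is directionally differentiable. For every closed set $\Lambda$ and every modulus bounding the growth of $F$ at the reference point, we compute the worst violation of the Abadie inequality that an error bound allows. This gives a necessary and sufficient condition for the implication to hold for all maps with that modulus. The maps proving necessity are continuous when $\Lambda$ is semialgebraic. Under this condition, for a locally Lipschitz objective and a continuous $F$ with an upper semicontinuous pseudo-Jacobian, the error bound yields an optimality condition with no outer convex hull and no recession matrices. Upper semicontinuity can be dropped from the convexified optimality condition if the tangent cone to $\Lambda$ is a finite union of polyhedra, and for convex $\Lambda$ this restriction is necessary.

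**Keywords** Constraint qualification · Error bound · Pseudo-Jacobian · Necessary optimality condition

**Mathematics Subject Classification** 90C46 · 49J52

## 1 Introduction

In [1] and its correction [2], Alavi Hejazi and Movahedian study the general optimization problem

$$\min f(x)\quad\text{subject to}\quad F(x)\in\Lambda, \tag{GOP}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $\Lambda\subseteq\mathbb R^m$ is closed, and $F:\mathbb R^n\to\mathbb R^m$ need not be Lipschitz. Fix $\bar x\in S:=F^{-1}(\Lambda)$ and put $\bar y:=F(\bar x)$. Let $T_S$ and $T$ be the contingent cones to $S$ at $\bar x$ and to $\Lambda$ at $\bar y$. Write $d_\Omega$ for the Euclidean distance to a set $\Omega$, and define

$$F_t(u):=\frac{F(\bar x+tu)-\bar y}{t},\qquad \tilde d(u):=\limsup_{t\downarrow0}d_T(F_t(u)).$$

The error bound constraint qualification (EBCQ) with constant $\sigma>0$ means that $d_S(x)\le\sigma d_\Lambda(F(x))$ near $\bar x$. The Abadie-type constraint qualification (ACQ) with constant $\sigma$ means that

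$$d_{T_S}(u)\le\sigma\tilde d(u)\qquad\text{for all }u\in\mathbb R^n. \tag{1}$$

By [2, Theorem 2.1], EBCQ implies ACQ if $F$ is calm at $\bar x$ and $d_\Lambda$ is directionally differentiable at $\bar y$. By [2, Theorem 2.3], ACQ at a local solution gives

$$0\in\operatorname{cl\,conv}\big\{\partial f(\bar x)+l\sigma\,\partial d_\Lambda(\bar y)\circ\{\operatorname{conv}\partial F(\bar x)\cup[(\partial F(\bar x))_\infty\setminus\{0\}]\}\big\}. \tag{2}$$

Here $l$ is a Lipschitz constant of $f$, and $\partial F$ is an upper semicontinuous pseudo-Jacobian with recession cone $(\partial F(\bar x))_\infty$. The sets $\partial f(\bar x)$ and $\partial d_\Lambda(\bar y)$ are upper semi-regular convexificators, the second one bounded.

The passage from error bounds to Abadie conditions is well understood under differentiability assumptions on $F$. See Henrion and Outrata [3, Proposition 1], Gfrerer [4, Lemma 4] and, for semidifferentiable maps, Mohammadi [5, Theorem 3.4]. These results need no regularity of $\Lambda$, but, like [2, Theorem 2.1], they concern bounded difference quotients. For non-Lipschitz maps, optimality conditions under EBCQ are available in terms of pseudo-Jacobians [6] and of the coderivative of $F(\cdot)-\Lambda$; see [7, Sect. 3.1].

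We prove three results.

- Theorem 2.1 replaces both assumptions of [2, Theorem 2.1] by one condition, which is necessary and sufficient on each class of maps with a prescribed growth modulus. For example, continuity of $F$ suffices if $\Lambda$ is a finite union of polyhedra. At a nonzero singular point of the semidefinite cone, the admissible Hölder exponents are exactly those above $1/2$.
- Theorem 2.2 removes the recession matrices and the boundedness assumption from (2). It also removes upper semicontinuity when $F$ is calm or $T$ is a finite union of polyhedra. For convex $\Lambda$, upper semicontinuity can be removed for all continuous $F$ only if $T$ is polyhedral.
- Theorem 2.3 removes the outer convex hull as well, under the uniform Abadie condition supplied by Theorem 2.1 and for upper semicontinuous or, more generally, uniform pseudo-Jacobians. The resulting rule can reject a point accepted by both (2) and the coderivative condition (Example 2.2).

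The last proof adapts two classical ideas. Fixed point arguments for multiplier rules are due to Halkin [8]; see Ioffe [9] for a Lipschitz rule based on approximations at a single point. Uniform approximation by smooth maps is Warga's method [10].

## 2 Improved Results

We write $\mathbb B$ for closed unit balls, with the operator norm on matrices, and $a_+:=\max\{a,0\}$. The support function of a set $\Omega$ is $s_\Omega$, its limiting normal cone at $y$ is $N(y;\Omega)$, and $T^\circ$ is the polar cone of $T$.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We call $F$ *$\omega$-calm* at $\bar x$ if $\|F(x)-\bar y\|\le\omega(\|x-\bar x\|)$ near $\bar x$. Calmness is the case $\omega(t)=Lt$. Define

$$e(\rho):=\max\{d_\Lambda(\bar y+w):w\in T,\ \|w\|\le\rho\},\qquad \theta:=\liminf_{t\downarrow0}\frac{e(\omega(t))}{t}\in[0,\infty]. \tag{3}$$

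The number $\theta$ depends only on $\Lambda$, $\bar y$ and $\omega$.

We say that the *uniform Abadie condition* UACQ$(\sigma,\eta)$ holds at $\bar x$, with defect $\eta\ge0$, if

$$\liminf_{t\downarrow0}\ \sup_{u\in\mathbb B}\big[d_{T_S}(u)-\sigma d_T(F_t(u))\big]\le\eta. \tag{4}$$

Since $d_{T_S}$ and $\tilde d$ are positively homogeneous, (4) implies

$$d_{T_S}(u)\le\sigma\tilde d(u)+\eta\|u\|\qquad\text{for all }u\in\mathbb R^n. \tag{5}$$

Thus UACQ$(\sigma,0)$ implies ACQ with constant $\sigma$. The two coincide if $F_t$ converges uniformly on $\mathbb B$.

**Theorem 2.1** ([2, Theorem 2.1] improved) *Let $\Lambda$ be closed, $\bar y\in\Lambda$, $\omega$ a modulus and $\sigma>0$. Put $\eta:=\min\{1,\sigma\theta\}$.*

*(i) If $F(\bar x)=\bar y$, $F$ is $\omega$-calm at $\bar x$, and EBCQ holds with constant $\sigma$, then UACQ$(\sigma,\eta)$ holds, and hence so does (5).*

*(ii) For every $b\in(0,\eta)$ there is a map $F:\mathbb R^2\to\mathbb R^m$ satisfying the assumptions of (i) at $\bar x=0$ such that $\tilde d\equiv0$ and $d_{T_S}((1,0))=b$. If $\Lambda$ is definable in an o-minimal structure on the real field, for instance semialgebraic, then $F$ can be chosen continuous.*

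*Consequently, EBCQ implies ACQ for all $\omega$-calm maps with $F(\bar x)=\bar y$ if and only if $\theta=0$, and the constant is then preserved. For definable $\Lambda$, this equivalence also holds within the class of continuous $\omega$-calm maps.*

*Proof* (i) Let $y\in\mathbb R^m$ and let $w$ be a nearest point to $y$ in $T$. As $T$ is a cone, $\langle y-w,w\rangle=0$, so $\|w\|\le\|y\|$. Hence

$$d_\Lambda(\bar y+y)\le\|y-w\|+d_\Lambda(\bar y+w)\le d_T(y)+e(\|y\|). \tag{6}$$

Next, put

$$\beta(t):=\sup\{d_{T_S}((z-\bar x)/t):z\in S,\ \|z-\bar x\|\le2t\}.$$

The quotients $(z-\bar x)/t$ occurring here are bounded, and their cluster points as $t\downarrow0$ lie in $T_S$. Thus $\beta(t)\to0$. For $u\in\mathbb B$, a point $z$ with $\|z-\bar x\|>2t$ is farther from $\bar x+tu$ than $\bar x$ is. Therefore

$$d_{T_S}(u)\le\frac{d_S(\bar x+tu)}{t}+\beta(t)\qquad(u\in\mathbb B). \tag{7}$$

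Combining (7), EBCQ, (6) and $\omega$-calmness, we get for all small $t$

$$d_{T_S}(u)-\sigma d_T(F_t(u))\le\sigma\frac{e(\omega(t))}{t}+\beta(t)\qquad(u\in\mathbb B). \tag{8}$$

The left side is also at most $1$. This proves (4).

(ii) For each $\rho\ge0$, let $\gamma(\rho)\in T\cap\rho\mathbb B$ attain the maximum in (3). Since $b/\sigma<\theta$, there is $t_0>0$ with $e(\omega(t))\ge bt/\sigma$ on $[0,t_0]$. Define

$$g(x):=\big(bx_1-\sqrt{1-b^2}\,|x_2|\big)_+,\qquad F(x):=\bar y+\gamma\big(\omega(\min\{g(x)/b,\,t_0\})\big). \tag{9}$$

The zero set of $g$ is the union of the two half-planes $bx_1\pm\sqrt{1-b^2}\,x_2\le0$, and $g$ is the distance to this union. As $g(x)\le b\|x\|$, the map $F$ is $\omega$-calm at $0$. Moreover, $F(x)=\bar y$ if $g(x)=0$, and for every $x$

$$\sigma d_\Lambda(F(x))\ge\min\{g(x),bt_0\}.$$

Hence $S=\{g=0\}$, and EBCQ holds with constant $\sigma$. Since $S$ is a closed cone, $T_S=S$ and $d_{T_S}((1,0))=b$. All values of $F-\bar y$ lie in $T$, so $\tilde d\equiv0$.

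If $\Lambda$ is definable, so are $T$ and $e$. By definable choice, $\gamma$ can be taken definable, and by the monotonicity theorem it is then continuous on some interval $(0,\rho_0]$; see [11, Chaps. 3 and 6]. It is continuous at $0$ because $\|\gamma(\rho)\|\le\rho$. Decreasing $t_0$ so that $\omega(t_0)\le\rho_0$ makes $F$ continuous.

The final assertions follow because the map (9) violates (1) for every constant. □

If $e(\omega(t))=o(t)$, then (8) gives (1) even with a lower limit in the definition of $\tilde d$. This applies to all the positive cases of the next corollary.

**Corollary 2.1** *EBCQ implies UACQ$(\sigma,0)$, and hence ACQ, with the same constant $\sigma$ in each of the following cases:*

*(i) $F$ is calm at $\bar x$ and $d_\Lambda$ is directionally differentiable at $\bar y$;*

*(ii) $F$ is continuous at $\bar x$ and $e$ vanishes near $0$, as it does when $\Lambda$ is a finite union of convex polyhedra.*

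*If $\Lambda$ is semialgebraic and $e$ does not vanish near $0$, then $e(\rho)\sim c\rho^q$ for some $c>0$ and some rational $q>1$. In that case, for $L,\alpha>0$, EBCQ implies ACQ for all continuous $Lt^\alpha$-calm maps if and only if $\alpha>1/q$.*

*Proof* In case (i), the $1$-Lipschitz functions $w\mapsto d_\Lambda(\bar y+\rho w)/\rho$ tend to $0$ pointwise on $T$, hence uniformly on $T\cap\mathbb B$. So $e(\rho)=o(\rho)$ and $\theta=0$.

In case (ii), $F$ is $\omega$-calm for some modulus, and $\theta=0$ for every modulus. A finite union of polyhedra coincides with $\bar y+T$ near $\bar y$.

Let $\Lambda$ be semialgebraic. For each $w$, the bounded semialgebraic function $\rho\mapsto d_\Lambda(\bar y+\rho w)/\rho$ has a limit at $0$, so again $e(\rho)=o(\rho)$. The Puiseux expansion of the semialgebraic function $e$ provides $c$ and $q$. Then $\theta$ equals $0$, $cL^q$ or $\infty$ according as $\alpha q>1$, $\alpha q=1$ or $\alpha q<1$. □

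**Example 2.1** Let $\Lambda$ be the cone of positive semidefinite $k\times k$ matrices, and let $\bar y\in\Lambda$ be nonzero and singular. We may assume $\bar y=\operatorname{diag}(D,0)$ with $D$ diagonal and $D\succeq\mu I$, $\mu>0$. In block form, $T=\{H:H_{22}\succeq0\}$. For $H\in T$ with $\|H\|\le\rho\le\mu/2$ and a unit vector $v=(v_1,v_2)$,

$$\langle v,(\bar y+H)v\rangle\ge\tfrac\mu2\|v_1\|^2-2\rho\|v_1\|\|v_2\|\ge-2\rho^2/\mu .$$

Thus $e(\rho)=O(\rho^2)$. If $H$ has ones in positions $(1,k)$ and $(k,1)$ and zeros elsewhere, then $H\in T$, and $\bar y+\rho H$ has an eigenvalue asymptotic to $-\rho^2/D_{11}$. Hence $q=2$, and the exact range of exponents is $\alpha>1/2$.

**Remark 2.1** For continuous maps and an arbitrary closed $\Lambda$, there is an exact criterion in terms of paths. EBCQ implies ACQ with the same constant for all continuous $\omega$-calm maps if and only if no continuous path $\gamma$, with $\|\gamma(t)\|\le\omega(t)$ for small $t\ge0$, satisfies

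$$\limsup_{t\downarrow0}\frac{d_T(\gamma(t))}{t}<\liminf_{t\downarrow0}\frac{d_\Lambda(\bar y+\gamma(t))}{t}.$$

Indeed, if EBCQ holds and (1) fails at a unit vector $u$, then (7) shows that $\gamma(t)=F(\bar x+tu)-\bar y$ is such a path. Conversely, given such a path, choose $c$ strictly between the two sides. For small $t_0$, the map $F(x)=\bar y+\gamma(\min\{x_+,t_0\})$ on $\mathbb R$ has $S=(-\infty,0]$ and satisfies EBCQ with $\sigma=1/c$, while (1) fails at $u=1$.

For $\Lambda=\{0\}\cup\{2^{-k}:k\ge0\}$ and $\bar y=0$, no such path exists. It would avoid $\Lambda$, and so be negative, for small $t>0$, and $d_T=d_\Lambda$ on the negative half-line. Yet $\theta\ge1/8$ for $\omega(t)=t$. So definability cannot be omitted from the last sentence of Theorem 2.1.

We turn to optimality conditions. From now on, $F$ is continuous and $f$ is Lipschitz near $\bar x$ with constant $l>0$. Let $\varphi^+(x;u)$ denote the upper Dini derivative of a function $\varphi$. We recall the following notions from [1, 12].

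- A closed set $\partial\varphi(x)$ is an *upper semi-regular convexificator* (USRC) of $\varphi$ at $x$ if $\varphi^+(x;u)\le s_{\partial\varphi(x)}(u)$ for all $u$.
- A closed set $\partial F(x)\subseteq\mathbb R^{m\times n}$ is a *pseudo-Jacobian* (PJ) of $F$ at $x$ if $\langle v,F\rangle^+(x;u)\le\sup_{M\in\partial F(x)}\langle v,Mu\rangle$ for all $u$ and $v$.
- The PJ is *upper semicontinuous* (u.s.c.) at $\bar x$ if PJs are given at all nearby points and, for each $\delta>0$, $\partial F(x)\subseteq\partial F(\bar x)+\delta\mathbb B$ for $x$ near $\bar x$.

Fix a USRC $\partial f(\bar x)$ and a PJ $\partial F(\bar x)$, and write

$$A:=\operatorname{conv}\partial f(\bar x),\qquad C:=\operatorname{conv}\partial F(\bar x),\qquad \Xi\circ C:=\{M^\top\xi:\xi\in\Xi,\ M\in C\}.$$

By separation, every cluster point of $F_t(u)$ as $t\downarrow0$ lies in $\operatorname{cl}(Cu)$. We call the PJ *uniform* if

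$$\lim_{t\downarrow0}\ \sup_{u\in\mathbb B}d_{Cu}(F_t(u))=0. \tag{10}$$

This is a convexified form of the Fréchet pseudo-Jacobian of [12], and it involves no PJs at other points.

We call a convex set $\Xi\subseteq\mathbb R^m$ *admissible* if $d_T\le s_\Xi$. Since $d_T\le d_\Lambda^+(\bar y;\cdot)$, by (7) applied to $\Lambda$, the convex hull of any USRC of $d_\Lambda$ at $\bar y$ is admissible, whether bounded or not. If $T$ is convex, then $T^\circ\cap\mathbb B$ is admissible, because its support function is $d_T$.

**Lemma 2.1** *If the PJ is u.s.c. at $\bar x$, then for each $\delta>0$ and all small $t$,*

$$d_{C(u'-u)}\big(F_t(u')-F_t(u)\big)\le\delta\|u'-u\|\qquad(u,u'\in2\mathbb B), \tag{11}$$

*and the PJ is uniform. If $F$ is Lipschitz near $\bar x$, then every PJ at $\bar x$ is uniform.*

*Proof* The mean value theorem for continuous maps [12] states that $F(x')-F(x)$ lies in the closed convex hull of $\{M(x'-x):M\in\partial F(z),\ z\in[x,x']\}$. For small $t$, it places $F_t(u')-F_t(u)$ in the closure of $(C+\delta\mathbb B)(u'-u)$. This gives (11), and $u=0$ gives (10).

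Let $F$ be Lipschitz and suppose that (10) fails. Then there are $\delta>0$, $t_k\downarrow0$ and $u_k\to u$ with $d_{Cu_k}(F_{t_k}(u_k))\ge\delta$. Along a subsequence, $F_{t_k}(u)$ and $F_{t_k}(u_k)$ have a common limit $y\in\operatorname{cl}(Cu)$. Choose $M\in C$ with $\|y-Mu\|<\delta$. Then $\|F_{t_k}(u_k)-Mu_k\|<\delta$ for large $k$, a contradiction. □

The next theorem works under ACQ alone.

**Theorem 2.2** ([2, Theorems 2.2 and 2.3] improved)

*(i) Let $\Xi$ be admissible. Suppose that the PJ is uniform, or that $F$ is calm at $\bar x$, or that $T$ is a finite union of convex polyhedra. Then $\operatorname{cl}(\Xi\circ C)$ is a USRC of $\tilde d$ at $0$. If, in addition, $\bar x$ is a local solution of GOP and ACQ holds with constant $\sigma$, then*

$$0\in\operatorname{cl}\big(A+l\sigma\operatorname{conv}(\Xi\circ C)\big). \tag{12}$$

*(ii) Let $\Lambda$ be convex and $T$ nonpolyhedral. Then there are a continuous map $F:\mathbb R\to\mathbb R^m$ with $F(0)=\bar y$, a PJ of $F$ at $0$, and a linear $f$ such that $0$ solves GOP and ACQ holds, but both (12) and (2) fail for $\partial f(0)=\{f'(0)\}$ and $\Xi=\partial d_\Lambda(\bar y)=T^\circ\cap\mathbb B$.*

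*Proof* (i) Fix $u$. We claim that

$$\tilde d(u)\le c:=\sup_{M\in C}d_T(Mu). \tag{13}$$

We may assume $c<\infty$. If the PJ is uniform, then $d_{Cu}(F_t(u))\to0$. The same holds if $F$ is calm, since $F_t(u)$ is then bounded with cluster points in $\operatorname{cl}(Cu)$. In both cases (13) follows.

Let $T$ be a finite union of polyhedra. Given $\delta>0$, choose a polytope $P$ with $\mathbb B\subseteq P\subseteq(1+\delta)\mathbb B$. The set $U:=T+cP$ is a finite union of polyhedra and contains the convex set $Cu$. Its complement is a finite, possibly empty, union of nonempty open convex sets $Q_i$. By separation, there are $v_i$ and $\beta_i$ such that $\langle v_i,\cdot\rangle\le\beta_i$ on $Cu$ and $\langle v_i,\cdot\rangle>\beta_i$ on $Q_i$. Hence

$$Cu\subseteq R:=\{y:\langle v_i,y\rangle\le\beta_i\text{ for all }i\}\subseteq U.$$

The definition of a PJ gives $\limsup_{t\downarrow0}\langle v_i,F_t(u)\rangle\le\beta_i$ for each $i$. By Hoffman's bound [13], $d_R(y)$ is at most a constant times $\sum_i(\langle v_i,y\rangle-\beta_i)_+$. Thus $d_R(F_t(u))\to0$. Since $d_T\le(1+\delta)c$ on $U$, we get $\tilde d(u)\le(1+\delta)c$, and (13) follows.

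By homogeneity, (13) and admissibility,
$$\tilde d^+(0;u)=\tilde d(u)\le s_{\Xi\circ C}(u).$$
This is the first assertion.

Now let $\bar x$ be a local solution. For $w\in T_S$, take $t_k\downarrow0$ and $w_k\to w$ with $\bar x+t_kw_k\in S$. Then $f(\bar x+t_kw)-f(\bar x)\ge-lt_k\|w-w_k\|$ for large $k$, so $f^+(\bar x;w)\ge0$. As $f^+(\bar x;\cdot)$ is $l$-Lipschitz,

$$f^+(\bar x;u)+l\,d_{T_S}(u)\ge0\qquad\text{for all }u. \tag{14}$$

With ACQ, this gives $s_A+l\sigma s_{\Xi\circ C}\ge0$, which is equivalent to (12) by separation.

(ii) We first construct vectors $q_k$ with $d_T(q_k)=1$ such that each $v\in T^\circ$ satisfies $\langle v,q_k\rangle\le0$ for all but at most one $k$.

Let $E$ be the lineality space of $T^\circ$. The cone $K:=T^\circ\cap E^\perp$ is pointed and nonpolyhedral. It therefore has a compact base $K_0=\{z\in K:\langle h,z\rangle=1\}$, with $h\in E^\perp$, which has infinitely many extreme points. Exposed points are dense among extreme points by Straszewicz's theorem [14, Theorem 18.6]. So $K_0$ has a sequence of exposed points $z_k$ with pairwise disjoint open neighborhoods $V_k$.

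Let $p_k\in E^\perp$ expose $z_k$. By compactness, there is $\alpha_k<\langle p_k,z_k\rangle$ with $\langle p_k,\cdot\rangle\le\alpha_k$ on $K_0\setminus V_k$. The vector $p_k-\alpha_kh$ has positive inner product with $z_k\in T^\circ$, so it is not in $T$. Let $q_k$ be its positive multiple with $d_T(q_k)=1$. Since $T^\circ=E+\mathbb R_+K_0$ and the $V_k$ are disjoint, these vectors have the required property.

As $T$ is not a subspace, there is $w\in T$ with $-w\notin T$. Choose $t_k>0$ with $t_{k+1}<t_k/4$ and $t_k\|q_k\|\to0$. Choose continuous functions $\psi_k:\mathbb R\to[0,1]$, supported in the disjoint intervals $[t_k/2,2t_k]$, with $\psi_k(t_k)=1$. Then

$$F(x):=\bar y+\sum_k x\,\psi_k(x)q_k-(x_+)^2w$$

is continuous. For $x>0$, we have $F(x)-\bar y=sq_k-x^2w$ for some $k$ and some $s\ge0$. This vector is not in the convex cone $T$, since otherwise $q_k\in T$ or $-w\in T$. As $\Lambda\subseteq\bar y+T$, it follows that $S=(-\infty,0]$. Also $\tilde d(1)\ge\lim_kd_T(q_k-t_kw)=1$, so ACQ holds with $\sigma=1$.

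The set $\partial F(0):=T$, viewed as a set of $m\times1$ matrices, is a PJ. For $u\le0$, the defining inequality holds because $F_t(u)=0$ and $0\in T$. For $u>0$ and $v\notin T^\circ$, its right side is $+\infty$. For $u>0$ and $v\in T^\circ$, its right side is $0$, and its left side is at most $0$ by the choice of the $q_k$.

Finally, $0$ minimizes $f(x)=-x$ on $S$. Since $T_\infty=T$ and $\Xi\circ T\subseteq(-\infty,0]$, the sets in (12) and (2) lie in $(-\infty,-1]$. □

For $\Xi=\operatorname{conv}\partial d_\Lambda(\bar y)$, the set in (12) is contained in the set in (2). So Lemma 2.1 and part (i) contain [2, Theorems 2.2 and 2.3].

The convex hull in (12) still mixes different multipliers with different matrices. The uniform Abadie condition removes it.

**Theorem 2.3** *Let $\bar x$ be a local solution of GOP at which UACQ$(\sigma,\eta)$ holds. Suppose that either*

*(a) the PJ is uniform and $\Xi$ is admissible, or*

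*(b) the PJ is u.s.c. at $\bar x$ and $\Xi=N(0;T)\cap\mathbb B$.*

*Then*

$$\inf\{\|a+l\sigma M^\top\xi\|:a\in A,\ M\in C,\ \xi\in\Xi\}\le l\eta. \tag{15}$$

*In particular, if $\eta=0$, then $0\in\operatorname{cl}(A+l\sigma\,\Xi\circ C)$. The closure is unnecessary when $A$, $C$ and $\Xi$ are compact.*

*Proof* Put $\kappa:=l\sigma$ and fix $\delta>0$. The open sets $\{u:f^+(\bar x;u)<\langle a,u\rangle+\delta\}$, $a\in A$, cover $\mathbb B$. A finite subcover gives a polytope $A_0\subseteq A$ with $f^+(\bar x;\cdot)\le s_{A_0}+\delta$ on $\mathbb B$. By (4) and (14), there are arbitrarily small $t>0$ for which

$$s_{A_0}(u)+\kappa\,d_T(F_t(u))\ge-l\eta-(l+1)\delta\qquad(u\in\mathbb B). \tag{16}$$

(a) Fix such a $t$ with $d_{Cu}(F_t(u))<\delta$ on $\mathbb B$. Since $F_t$ is continuous, the same covering argument gives a polytope $C_0\subseteq C$ with $d_{C_0u}(F_t(u))<\delta$ on $\mathbb B$. It then gives a polytope $\Xi_0\subseteq\Xi$ with $d_T\le s_{\Xi_0}+\delta$ on the compact set $C_0\mathbb B$.

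For $M\in C_0$, let $Z(M):=A_0+\kappa M^\top\Xi_0$. Consider the set-valued map of $\mathbb B\times C_0$ into itself given by

$$(u,M)\mapsto\Big(\operatorname*{argmin}_{\mathbb B}s_{Z(M)}\Big)\times\{M'\in C_0:\|M'u-F_t(u)\|\le\delta\}.$$

Its values are nonempty and convex. Its graph is closed, because $F_t$ and $(u,M)\mapsto s_{Z(M)}(u)$ are continuous. By Kakutani's theorem it has a fixed point $(u,M)$. As $Z(M)$ is compact and convex, the minimax theorem and (16) give

$$\begin{aligned}-d_{Z(M)}(0)=\min_{\mathbb B}s_{Z(M)}&=s_{A_0}(u)+\kappa s_{\Xi_0}(Mu)\\&\ge s_{A_0}(u)+\kappa\,d_T(F_t(u))-2\kappa\delta\\&\ge-l\eta-(l+1+2\kappa)\delta.\end{aligned}$$

Letting $\delta\downarrow0$ proves (15).

(b) Fix $t$ satisfying both (16) and (11). For $\xi\in\mathbb B$, (11) yields

$$\langle\xi,F_t(u')-F_t(u)\rangle\le s_{\{\xi\}\circ C}(u'-u)+\delta\|u'-u\|\qquad(u,u'\in2\mathbb B).$$

Let $G$ be the convolution of $F_t$ with a smooth probability density supported in a ball about $0$ of radius at most $1$. Take the radius so small that $\|G-F_t\|\le\delta$ on $\mathbb B$. Averaging shows that $G$ satisfies the last inequality for $u,u'\in\mathbb B$. Differentiating it, and using the convexity of $\{\xi\}\circ C$, we obtain

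$$d_{\{\xi\}\circ C}\big(\nabla G(u)^\top\xi\big)\le\delta\qquad(\|u\|<1,\ \xi\in\mathbb B). \tag{17}$$

Put $\varphi:=s_{A_0}+\kappa\,d_T\circ G$ and $\tau:=l\eta+(l+2+2\kappa)\delta$. We have $\varphi(0)\le\kappa\delta$, while (16) gives $\varphi\ge-l\eta-(l+1+\kappa)\delta$ on $\mathbb B$. Thus $\varphi+\tau\|\cdot\|$ is larger on the unit sphere than at $0$, and it attains its minimum over $\mathbb B$ at an interior point $u$.

Apply Fermat's rule and the sum and chain rules for limiting subgradients of Lipschitz functions [15, 10.1, 10.6, 10.9]. They give $a\in A_0$ and a limiting subgradient $\xi$ of $d_T$ at $G(u)$ such that

$$\|a+\kappa\nabla G(u)^\top\xi\|\le\tau.$$

By [15, Example 8.53], $\xi\in N(w;T)\cap\mathbb B$ for a nearest point $w\in T$ to $G(u)$. Since $T$ is a cone, $N(w;T)\subseteq N(0;T)$, so $\xi\in\Xi$. By (17), the infimum in (15) is at most $\tau+\kappa\delta$. Letting $\delta\downarrow0$ completes the proof. □

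The set $\Xi$ in (b) may be nonconvex, and it is contained in $N(\bar y;\Lambda)$ by [15, Proposition 6.27]. For $C^1$ data and $\eta=0$, case (b) gives the condition of Benko and Gfrerer recorded in [4, Theorem 2 and (20)], which Gfrerer [4] refines further in that smooth setting.

Combining Theorems 2.1 and 2.3 shows that the same number $\theta$ governs the multiplier rule.

**Corollary 2.2** *Let $\bar x$ be a local solution of GOP, let $F$ be continuous and $\omega$-calm at $\bar x$, and let EBCQ hold with constant $\sigma$. In cases (a) and (b) of Theorem 2.3,*

$$d_{A+l\sigma\,\Xi\circ C}(0)\le l\min\{1,\sigma\theta\}.$$

*If $\Lambda$ is definable, $T$ is convex and $\Xi=T^\circ\cap\mathbb B$, then this bound is the best possible in case (a). For such $\Lambda$ and $\Xi$, the rule $0\in\operatorname{cl}(A+l\sigma\,\Xi\circ C)$ therefore holds for all these problems and all uniform PJs if and only if $\theta=0$.*

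*Proof* Only sharpness remains to be shown. Let $0<b<\min\{1,\sigma\theta\}$ and take the continuous map (9). The function $f(x):=\sqrt{1-b^2}\,|x_2|-bx_1$ is $1$-Lipschitz and nonnegative on $S$, so $0$ solves GOP. A USRC of $f$ at $0$ is
$$A=\{-b\}\times[-\sqrt{1-b^2},\sqrt{1-b^2}].$$

Let $C$ consist of the $m\times2$ matrices whose first column is in $T$ and whose second column is zero. Since $F(x)-\bar y\in T$ for all $x$, and $F(x)=\bar y$ for $x_1\le0$, we have $F_t(u)\in Cu$ for all $t$ and $u$. Hence $C$ is a uniform PJ. As $\Xi\circ C\subseteq(-\infty,0]\times\{0\}$, every element of $A+\sigma\,\Xi\circ C$ has norm at least $b$. Scaling $f$ gives the assertion for any $l$. □

The next example compares Corollary 2.2 with the earlier optimality conditions.

**Example 2.2** Write $[s]^\alpha:=\operatorname{sgn}(s)|s|^\alpha$. Let $\bar x=0\in\mathbb R^2$ and

$$f(x)=x_1-x_2,\qquad F(x)=\big([x_1]^{3/5},\,[x_1]^{2/3}+[x_2]^{2/3}\big),\qquad\Lambda=\{y:y_2=y_1^2\}.$$

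Near $0$, the difference quotients of both powers are at least $1$. Thus a point $x$ near $0$, with $y=F(x)$, is made feasible by changing $x_2$ by at most $|y_2-y_1^2|\le2d_\Lambda(y)$. So EBCQ holds. For the same reason,

$$C=\left\{\begin{pmatrix}c&0\\a&b\end{pmatrix}:a,b,c\ge1\right\}$$

is a PJ at every point near $0$, and hence is u.s.c.

The map $F$ is not calm. However, $T=\mathbb R\times\{0\}$, $e(\rho)\le\rho^2$, and we may take $\omega(t)=3t^{3/5}$, so $\theta=0$. For $\Xi=\{0\}\times[-1,1]$, we get $\operatorname{cl}(\Xi\circ C)=\mathbb R^2_+\cup\mathbb R^2_-$. This cone does not contain $-\nabla f(0)=(-1,1)$, so Corollary 2.2 shows that $0$ is not a local solution.

Condition (2) does not detect this, because $\operatorname{conv}(\Xi\circ C)=\mathbb R^2$. Neither does the M-stationarity condition $0\in\nabla f(0)+D^*\Phi(0,0)(\lambda)$ of [7, (3.1)], where $D^*\Phi$ is the limiting coderivative of $\Phi=F(\cdot)-\Lambda$. To see this, let $s\downarrow0$ and put

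$$x=(s,s),\qquad a=\tfrac23s^{-1/3},\qquad c=\tfrac35s^{-2/5},\qquad z=a/c\to0.$$

Near the point $(x,F(x)-(z,z^2))$, the graph of $\Phi$ is a smooth hypersurface, with normal $(a-2zc,\,a,\,2z,\,-1)$ at that point. After division by $a$, these normals tend to $(-1,1,0,0)$. Hence $-\nabla f(0)\in D^*\Phi(0,0)(0)$.

Finally, ACQ cannot replace UACQ in Theorem 2.3, even for Lipschitz maps.

**Example 2.3** Let $\Lambda=\{0\}\subseteq\mathbb R^2$, $f(x)=x_1$, $\mu(\rho)=\sin\log\log(3+1/\rho)$, and

$$F(x)=\big(\mu(\|x\|)x_1+x_2,\ \|x\|^2\big),\qquad F(0)=0.$$

Then $S=\{0\}$ and $\tilde d(u)=|u_1|+|u_2|$, so ACQ holds at the solution $0$. Since $\rho\mu'(\rho)\to0$ as $\rho\downarrow0$, the map $F$ is Lipschitz near $0$. A u.s.c. PJ is given by $\partial F(x)=\{\nabla F(x)\}$ for $x\ne0$ and

$$\partial F(0)=\left\{\begin{pmatrix}s&1\\0&0\end{pmatrix}:|s|\le1\right\}.$$

For every $M\in\partial F(0)$ and every $\lambda\in\mathbb R^2$, the vector $\nabla f(0)+M^\top\lambda=(1+\lambda_1s,\lambda_1)$ has norm at least $1/\sqrt2$.

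## 3 Conclusion

On the class of $\omega$-calm maps, an error bound with constant $\sigma$ gives the Abadie inequality with the exact worst-case defect $\min\{1,\sigma\theta\}$. For definable $\Lambda$, the same value is exact among continuous maps. For continuous maps with a uniform pseudo-Jacobian, $l$ times this number bounds the residual in a multiplier rule without an outer convex hull. That bound is sharp for definable sets with a convex tangent cone. For convex $\Lambda$, the convexified rule holds under ACQ for all continuous maps and all pseudo-Jacobians exactly when the tangent cone is polyhedral.
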